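# Minimax-Optimal Offline Reinforcement Learning for Linear Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of offline reinforcement learning (RL) in linear undercomplete POMDPs under latent-state coverage, the setting of Guo et al. (2022). Given $N$ episodes, pessimistic planning over a likelihood confidence region has regret
$$\widetilde{\mathcal O}\big(H^2\gamma^2\,\overline C\,C_A\,d/\sqrt N\big).$$
Here $H$ is the horizon, $\gamma$ the norm of the inverse emission operator, $\overline C$ and $C_A$ the state and action coverage constants, and $d$ the feature dimension. When $H$ and $\gamma$ exceed a logarithmic threshold, we prove a lower bound that matches in all six parameters simultaneously, up to logarithms.

The $N^{-1/2}$ rate uses two conditions from the earlier analysis: a closure property of the features, and action coverage that does not vary with the observation. We show that neither can be dropped. Without them, the same algorithm converges at rate $N^{-1/\kappa}$ with $\kappa=(2\gamma^2+\mathcal O(1))\log C_A$, and this exponent is optimal, including its leading constant.

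## 1. Introduction

A policy for a partially observable Markov decision process (POMDP) may use the whole history, and an offline dataset contains a vanishing fraction of the possible histories. A useful guarantee should therefore ask the data to cover only the latent states that a good policy visits.

Guo et al. (2022, Theorem 4.6) gave such a guarantee for linear POMDPs. Their regret bound is
$$\widetilde{\mathcal O}\Big(H^2\,|\mathcal A|^2\,\gamma^3\,\overline C\,\alpha^{-1}\sqrt{d_\varphi^3/(\underline C N)}\Big).\tag{1.1}$$
Here $d_\varphi$ is the dimension of the observation features, $\alpha\le1$ bounds the least eigenvalue of a kernel Gram matrix, and $\underline C$ bounds the probability of a pair of consecutive actions from below. In our notation, $\underline C=C_A^{-2}$. Their algorithm needs the logged action probabilities, and they give no lower bound. This leaves a basic question open.

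*What is the statistical price of covering latent states instead of histories?*

We answer it in three steps.

1. **A smaller upper bound (Theorem 4.3).** We improve (1.1) by a factor of at least $\alpha^{-1}\gamma|\mathcal A|^{3/2}d_\varphi^{1/2}$, up to logarithms. No kernel is needed, and the behavior policy may be unknown.
2. **A matching lower bound (Theorem 4.4).** Reaching regret $\epsilon$ takes $\widetilde\Theta(H^4\gamma^4\overline C^2C_A^2d^2/\epsilon^2)$ episodes. In particular, the cost of coverage is quadratic, whereas it is linear in MDPs.
3. **The rate under weaker assumptions (Theorems 4.5 and 4.6).** The appendix of Guo et al. enlarges the feature map, which strengthens their undercompleteness assumption. We show that (1.1) is false without this enlargement. We then find the correct exponent to leading order, both in that case and under single-policy action coverage.

Like (1.1), these are statistical results, and we make no claim of computational efficiency. The model is in §2, the algorithm in §3, and the theorems in §4. We derive the main upper bound in §5 and give all remaining proofs in the appendices.

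### 1.1. Related Work

**POMDPs.** Observable operators (Jaeger, 2000) underlie the online results of Jin et al. (2020) and Liu et al. (2022). Our Lemma 4.1 is a form of the value decomposition of Guo et al. (2022). Keeping the inverse emission operator inside the residual, which saves a factor $\gamma$, is an idea from the B-stability analysis of Chen et al. (2023a). Chen et al. (2023b) use combination locks with weak observations to show that online sample complexity scales as $\gamma^2$. Our constructions also use locks, and the offline scaling is $\gamma^4$. Golowich et al. (2022) showed that observability makes the filter forget its prior exponentially fast. Theorem 4.5 uses a variant of this fact, proved as an auxiliary lemma in §D.

**Causal Inference.** Lu et al. (2022) study behavior policies that see the latent state. Ours sees only the history. In that unconfounded setting, Hu & Wager (2023) show that the minimax evaluation error has exponent $1/(2+t_0\log C_A)$, where $t_0$ is a mixing time. Theorems 4.5 and 4.6 exhibit the same tradeoff over window lengths, with no mixing assumption and with $2\gamma^2$ in the role of $t_0$.

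**Offline RL.** Pessimism over a confidence set built by maximum likelihood is due to Uehara & Sun (2022). Li et al. (2024) give the minimax rate for tabular MDPs. Under partial observability, Huang et al. (2023) assume coverage of entire histories, whose constant can be exponential in $H$ in our setting. The closest later result is by Zhang & Jiang (2025). They bound the evaluation error of maximum likelihood over a finite class $\Theta$ by $\widetilde{\mathcal O}(H^2C_{\mathcal O}^2C_AC_{\mathcal H}\sqrt{\log|\Theta|/N})$, with a refinement that depends on the fitted model. There $C_{\mathcal O}$ is a revealing constant and $1/C_{\mathcal H}$ is the least eigenvalue of the second moment of the beliefs. Our assumptions allow this eigenvalue to be zero. Zhu & Lu (2026) measure coverage through a metric on beliefs. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds under multi-step revealing conditions. We know of no earlier minimax rate under latent-state coverage in this model.

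**Function Approximations.** We keep the linear model of Guo et al. (2022). Cai et al. (2022) study an online counterpart. Our likelihood argument uses upper brackets, as in Liu et al. (2022).

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $u\wedge v=\min\{u,v\}$. Integrals are taken against fixed base measures and include sums. The norm $\|\cdot\|_1$ is the $L^1$ norm, $\langle\cdot,\cdot\rangle$ is the integral of a product, and $\Delta(\mathcal A)$ is the set of distributions on $\mathcal A$. The letter $c$ in a bound denotes a positive absolute constant.

## 2. Preliminary

A POMDP has standard Borel state and observation spaces $\mathcal S$ and $\mathcal O$, a finite action set $\mathcal A$, a known initial density $\mu_1$, and known rewards $r_h(o,a)\in[0,1]$. At step $h\in[H]$, the state $s_h$ emits $o_h\sim\mathcal E_h(\cdot\,|\,s_h)$. The agent draws $a_h\sim\pi_h(\cdot\,|\,\tau_h)$, where $\tau_h=(o_1,a_1,\dots,o_h)$, and then $s_{h+1}\sim\mathcal T_h(\cdot\,|\,s_h,a_h)$. We write $x_h=(\tau_{h-1},a_{h-1})$ for the history just before $o_h$.

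For a model $\theta$ and a policy $\pi$, let $P_\theta^\pi$ be the law of the observed episode, $\mathbb E_\theta^\pi$ the expectation, and $\mathcal J(\theta,\pi)$ the expected total reward. A star in place of $\theta$ refers to the true model $\theta^*$. Let $\mu_h^\pi$ be the true density of $s_h$ under $\pi$.

The data are $N$ independent episodes from a history-dependent behavior policy $\bar\pi$. The regret against a comparator $\pi$ is
$$\mathrm{Regret}(\widehat\pi;\pi)=\mathcal J(\theta^*,\pi)-\mathcal J(\theta^*,\widehat\pi).$$
We write $\pi^*$ for an optimal policy among all history-dependent policies.

### 2.1. Linear POMDP

**Assumption 2.1 (Linear POMDP).** There are known maps $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_\phi}$, $\psi:\mathcal S\to\mathbb R^{d_\psi}$ and $\varphi:\mathcal O\to\mathbb R^{d_\varphi}$, where the entries of $\psi$ and $\varphi$ are probability densities. The true model belongs to a known class $\Theta$ of POMDPs of the form
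$$\mathcal T_h^\theta(s'\,|\,s,a)=\phi(s,a)^\top M_h^\theta\psi(s'),\qquad \mathcal E_h^\theta(o\,|\,s)=\varphi(o)^\top\eta_h^\theta(s).$$
Moreover, $\mu_1\in\mathcal V:=\mathrm{linspan}(\psi)$.

We discard states that are never visited and then redundant features, so the entries of each map are linearly independent. The coefficients $\phi^\top M_h^\theta$ are then bounded, so we may take $\phi$ bounded. Set
$$\mathcal W=\mathrm{linspan}\{\phi_i(\cdot,a)\psi_j\}_{i,j,a},\qquad d=\max\{d_\phi,d_\psi,d_\varphi\},\qquad D=d_\varphi\dim\mathcal W+d_\phi d_\psi .$$
Since transitions integrate to one, $\mathcal V\subseteq\mathcal W$. For $f\in L^1(\mathcal S)$, define
$$(\mathbb O_h^\theta f)(o)=\int\mathcal E_h^\theta(o\,|\,s)f(s)\,\mathrm ds,\qquad \mathbb K_h^\theta(o,a)f=\int\mathcal T_h^\theta(\cdot\,|\,s,a)\,\mathcal E_h^\theta(o\,|\,s)f(s)\,\mathrm ds .$$

**Assumption 2.2 (Undercompleteness).** For every $\theta\in\Theta$ and $h$, there is an operator $(\mathbb U_h^\theta g)(s)=\int\xi_h^\theta(s,o)g(o)\,\mathrm do$ with $\sup_o\int|\xi_h^\theta(s,o)|\,\mathrm ds\le\gamma$, such that $\mathbb U_h^\theta\mathbb O_h^\theta f=f$ for all $f\in\mathcal V$.

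The bound on $\xi_h^\theta$ says that the $L^1$ operator norm is at most $\gamma$. Necessarily $\gamma\ge1$.

**Assumption 2.3 (Closure).** In the true model, $\mathbb U_h^*\mathbb O_h^*f=f$ for all $f\in\mathcal W$.

Guo et al. (2022, §A.2.2) impose Assumption 2.3 implicitly, by adding the products $\phi_i\psi_j$ to $\psi$. It follows from Assumption 2.2 for tabular POMDPs with indicator features.

Under Assumption 2.3, $d_\psi\le\dim\mathcal W\le d_\varphi$. Also, the map $t\mapsto(t(\cdot,a)\sum_j\psi_j)_a$ embeds $\mathrm{linspan}(\phi)$ in $\mathcal W^{\mathcal A}$, so $d_\phi\le|\mathcal A|d_\varphi$. Hence
$$D\le\min\{2d^2,\ (1+|\mathcal A|)d_\varphi^2\}.\tag{2.1}$$

The belief $b_h^\theta\in\mathcal V$ and the prediction $p_h^\theta$ are the densities of $s_h$ and $o_h$ given $x_h$. They satisfy
$$b_1^\theta=\mu_1,\qquad p_h^\theta=\mathbb O_h^\theta b_h^\theta,\qquad \mathbb K_h^\theta(o_h,a_h)\,b_h^\theta=p_h^\theta(o_h)\,b_{h+1}^\theta .\tag{2.2}$$
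If $p_h^\theta(o_h)=0$, we set $b_{h+1}^\theta=\mu_1$.

## 3. Algorithm

### 3.1. General Framework

The density of $P_\theta^\pi$ is the product of the action probabilities of $\pi$ and
$$\ell_\theta=\prod_{h=1}^Hp_h^\theta(o_h)=\int\mathbb K_H^\theta(o_H,a_H)\cdots\mathbb K_1^\theta(o_1,a_1)\mu_1 .$$
Likelihood ratios between models therefore do not involve the behavior policy. Let $\mathcal L(\theta)$ be the sum of $\log\ell_\theta$ over the dataset.

> **Algorithm 1: Pessimistic likelihood planning**
>
> 1. Set $\beta=1+\log(2/\delta)+HD\log(12Hd^3N^2)$.
> 2. Set $\widehat\Theta=\{\theta\in\Theta:\mathcal L(\theta)\ge\sup_{\theta'\in\Theta}\mathcal L(\theta')-\beta\}$.
> 3. Return $\widehat\pi\in\operatorname{argmax}_\pi\inf_{\theta\in\widehat\Theta}\mathcal J(\theta,\pi)$.

If the last maximum is computed only approximately, the optimization error is added to our bounds.

### 3.2. Distribution Estimators

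We measure the error of a model by the Hellinger distance under the behavior policy,
$$\varepsilon_\theta^2=1-\int\sqrt{P_\theta^{\bar\pi}P_*^{\bar\pi}} .$$

**Lemma 3.1.** *Under Assumption 2.1, with probability at least $1-\delta$, we have $\theta^*\in\widehat\Theta$ and $\varepsilon_\theta^2\le3\beta/(2N)$ for all $\theta\in\widehat\Theta$.*

*Proof.* Deferred to §A.2. □

On this event, $\mathcal J(\theta^*,\widehat\pi)\ge\inf_{\widehat\Theta}\mathcal J(\theta,\widehat\pi)\ge\inf_{\widehat\Theta}\mathcal J(\theta,\pi)$ for every $\pi$. Thus
$$\mathrm{Regret}(\widehat\pi;\pi)\le\sup_{\theta\in\widehat\Theta}|\mathcal J(\theta^*,\pi)-\mathcal J(\theta,\pi)|.\tag{3.1}$$

## 4. Theory

### 4.1. Residual Operator

Fix $\theta\in\Theta$, and let $e_h=\|p_h^\theta-p_h^*\|_1$, which is a function of $x_h$. Since nothing is observed after step $H$, we collapse step $H+1$ to one state and one observation. Then $\mathbb O_{H+1}=\mathbb U_{H+1}=1$ and $e_{H+1}=0$. Define
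$$\mathbb D_h(o,a)=\mathbb U_{h+1}^\theta\mathbb O_{h+1}^*\mathbb K_h^*(o,a)-\mathbb K_h^\theta(o,a)\,\mathbb U_h^\theta\mathbb O_h^*,$$
$$\mathcal R_h(\pi)=\mathbb E_*^\pi\int\sum_a\pi_h(a\,|\,x_h,o)\,\|\mathbb D_h(o,a)b_h^*\|_1\,\mathrm do .$$

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, every policy $\pi$ satisfies*
$$|\mathcal J(\theta^*,\pi)-\mathcal J(\theta,\pi)|\le H\gamma e_1+H\sum_{h=1}^H\mathcal R_h(\pi).$$

*Proof.* Deferred to §B.1. □

### 4.2. Main Theorem

**Assumption 4.2 (Coverage of $\pi$).** For every $h$:

(i) $\mu_h^\pi\le\overline C\mu_h^{\bar\pi}$;

(ii) there is a function $\omega_h(a\,|\,o)$ such that $\pi_h(a\,|\,\tau_h)/C_A\le\omega_h(a\,|\,o_h)\le\bar\pi_h(a\,|\,\tau_h)$ for all $a$ and $\tau_h$.

We call the coverage *observation-free* if $\omega_h(a\,|\,o)=\omega_h(a)$ does not depend on $o$.

The proof of Guo et al. (2022, §C.1) uses a pointwise lower bound on the behavior probabilities. This is the observation-free case $\omega_h\equiv1/C_A$. For a memoryless $\bar\pi$, the general condition (ii) is the single-policy bound $\pi_h\le C_A\bar\pi_h$.

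**Theorem 4.3 (Upper bound).** *Suppose Assumptions 2.1–2.3 hold. With probability at least $1-\delta$, every $\pi$ with observation-free coverage satisfies*
$$\mathrm{Regret}(\widehat\pi;\pi)\le40\,H^{3/2}\gamma^2\,\overline C\,C_A\sqrt{\beta/N}=\widetilde{\mathcal O}\big(H^2\gamma^2\,\overline C\,C_A\,d/\sqrt N\big).$$

*Proof.* Given in §5. □

The improvement over (1.1) claimed in §1 follows from (2.1). The next theorem shows that the new bound is optimal up to logarithms.

**Theorem 4.4 (Lower bound).** *Let $\overline C\ge48$, $C_A\ge2$, $d\ge18$ and $L=\lceil\log_2(H\gamma^2\overline C^2)\rceil$, and suppose $\min\{H,\gamma\}\ge16L$. For every $N$, there are a finite class $\Theta$ of two-action tabular POMDPs and a known memoryless behavior policy with the following properties.*

- *Assumptions 2.1–2.3 hold for every $\theta^*\in\Theta$, with feature dimensions at most $d$.*
- *Every policy satisfies Assumption 4.2 with $\omega_h\equiv1/C_A$.*
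- *Every algorithm has*
$$\max_{\theta^*\in\Theta}\mathbb E\,\mathrm{Regret}(\widehat\pi;\pi^*)\ge c\min\Big\{H,\ \frac{H^2\gamma^2\,\overline C\,C_A\,d}{L\sqrt N}\Big\}.$$

*Proof.* Deferred to §B.2. □

In the construction, an unknown sign affects only the correlation between an earlier and a later latent variable. Each is observed with strength $1/\gamma$. The earlier one is nonzero with probability about $1/\overline C$, and the learner cannot tell when. The transition and emission kernels are perturbed together, so that the correlation disappears unless two consecutive rare actions are taken.

### 4.3. Rates under Weaker Assumptions

We now drop Assumption 2.3 and let action coverage depend on the observation. Set
$$\kappa_+=2+(2\gamma^2+1)\log C_A,\qquad \kappa_-=1+(2\gamma^2-2)\log C_A .$$

**Theorem 4.5.** *Suppose Assumptions 2.1 and 2.2 hold. With probability at least $1-\delta$, every $\pi$ satisfying Assumption 4.2 has*
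$$\mathrm{Regret}(\widehat\pi;\pi)\le21\,H^2d^{3/2}\,\overline C\sqrt{C_A}\,(\beta/N)^{1/\kappa_+}.$$

*Proof.* Deferred to §B.3. □

**Theorem 4.6.** *Let $\gamma\ge\sqrt2$, $C_A\ge2$ and $N\ge2$. There is a class of two POMDPs with $H,d=\mathcal O(\log N)$, satisfying Assumptions 2.1 and 2.2, in which $\pi^*$ satisfies Assumption 4.2 with $\overline C=4$ and every algorithm has*
$$\max_{\theta^*}\mathbb E\,\mathrm{Regret}(\widehat\pi;\pi^*)\ge c\,N^{-1/\kappa_-}/\sqrt{\log N}.$$
*The behavior policy is known and memoryless. In addition, either one of the following can be arranged:*

*(a) every action has behavior probability at least $1/C_A$;*

*(b) the features are indicators, so Assumption 2.3 holds.*

*Proof.* Deferred to §B.4. □

Thus, among bounds of the form $\mathrm{poly}(H,d,\log N)\,N^{-1/\kappa}$, the best $\kappa$ lies in $[\kappa_-,\kappa_+]$. We leave open the additive gap of $1+3\log C_A$.

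Case (a) with $\gamma=C_A=2$ meets all the numbered assumptions of Guo et al. (2022). The identity kernel gives a constant $\alpha$, and $\underline C=1/8$ holds except with exponentially small probability. Yet $\kappa_->5$. Their bound (1.1) therefore needs Assumption 2.3 as a hypothesis.

## 5. Proof of Theorem 4.3

Fix $\theta\in\Theta$ and a comparator $\pi$ with observation-free coverage. The first lemma replaces $\pi$ by a policy that departs from $\bar\pi$ at only two steps.

**Lemma 5.1.** *For each $h$, there is a policy $\pi^h$ with $P_*^{\pi^h}\le C_A^2P_*^{\bar\pi}$ and $\mathcal R_h(\pi)\le\gamma\overline C\,\mathcal R_h(\pi^h)$.*

*Proof.* Deferred to §C.1. □

The second bounds the residual by prediction errors.

**Lemma 5.2.** *Every policy $\pi'$ satisfies $\mathcal R_h(\pi')\le\gamma\,\mathbb E_*^{\pi'}[2e_h+e_{h+1}]$.*

*Proof.* Deferred to §C.2. □

The third adds up prediction errors under $H$ different changes of measure, at a leading cost of $\sqrt H$.

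**Lemma 5.3.** *Let $w_1,\dots,w_H\in[0,W]$ be random variables with $\mathbb E_*^{\bar\pi}w_h\le1$, and let $y=\sqrt{HW}\,\varepsilon_\theta$. Then $\sum_h\mathbb E_*^{\bar\pi}[w_he_h]\le6y+8y^2$.*

*Proof.* Deferred to §C.3. □

Lemmas 4.1, 5.1 and 5.2 give
$$|\mathcal J(\theta^*,\pi)-\mathcal J(\theta,\pi)|\le H\gamma^2\overline C\sum_{h=1}^H\mathbb E_*^{\pi^h}[3e_h+e_{h+1}].$$
Apply Lemma 5.3 with $W=C_A^2$, first to the weights $\mathrm dP_*^{\pi^h}/\mathrm dP_*^{\bar\pi}$ and then to the same weights shifted by one step. The right side is at most $4H\gamma^2\overline C(6y+8y^2)$, where $y=C_A\sqrt H\varepsilon_\theta$.

If $y\le1/4$, this is at most $32H\gamma^2\overline Cy$. If $y>1/4$, the same bound holds because values lie in $[0,H]$. Therefore
$$|\mathcal J(\theta^*,\pi)-\mathcal J(\theta,\pi)|\le32\,H^{3/2}\gamma^2\,\overline C\,C_A\,\varepsilon_\theta .$$
The theorem follows from Lemma 3.1, (3.1) and (2.1). □

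## A. Linear POMDP

### A.1. Upper Brackets

**Lemma A.1.** *There is a family $\mathcal G$ of functions on episodes, with $\log|\mathcal G|\le HD\log(12Hd^3N^2)$, such that every $\ell_\theta$ is at most some $g\in\mathcal G$. Each $g\in\mathcal G$ has integral at most $1+N^{-2}$ against the action probabilities of any policy.*

*Proof.* Choose Auerbach bases $(v_i)$ of $\mathcal V$ and $(u_k)$ of $\mathrm{linspan}(\varphi)$ in the $L^1$ norm, so that the basis vectors and the coordinate functionals have norm one. Write $\mathcal T_h^\theta(\cdot\,|\,s,a)=\sum_it_{h,i}^\theta(s,a)v_i$. Then $t_{h,i}^\theta\in\mathrm{linspan}(\phi)$ and $\|t_{h,i}^\theta\|_\infty\le1$.

The tuple $(\mathbb O_h^\theta|_{\mathcal W},t_{h,i}^\theta)_{h,i}$ lies in the unit ball of an $HD$-dimensional space, normed by the maximum of the operator norms and supremum norms. Let $\epsilon_0=1/(4Hd^3N^2)$. By the volume bound, $\Theta$ contains an $\epsilon_0$-net of size at most $(3/\epsilon_0)^{HD}$.

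We have
$$\mathbb K_h^\theta(o,a)v_j=\sum_{i,k}c_{ijk}^\theta\,u_k(o)\,v_i,$$
where $c_{ijk}^\theta$ is the $k$-th coordinate of $\mathbb O_h^\theta(t_{h,i}^\theta(\cdot,a)v_j)$. If $\theta_0$ is a net point within $\epsilon_0$ of $\theta$, then $|c_{ijk}^\theta-c_{ijk}^{\theta_0}|\le2\epsilon_0$. So every nonnegative $f\in\mathcal V$ satisfies
$$\mathbb K_h^\theta(o,a)f\le\overline{\mathbb K}_h(o,a)f:=\mathbb K_h^{\theta_0}(o,a)f+2\epsilon_0d\Big(\sum_k|u_k(o)|\Big)\Big(\sum_i|v_i|\Big)\int f .$$

The operators $\overline{\mathbb K}_h$ are linear and positive on $L^1(\mathcal S)$. Induction therefore gives $\ell_\theta\le g:=\int\overline{\mathbb K}_H\cdots\overline{\mathbb K}_1\mu_1$. For $f\ge0$, the mass of $\overline{\mathbb K}_h(o,a)f$ does not depend on $a$, and its integral over $o$ is at most $(1+2\epsilon_0d^3)\int f$. Hence the integral of $g$ under any policy is at most $(1+2\epsilon_0d^3)^H\le1+N^{-2}$. □

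### A.2. Proof of Lemma 3.1

For $g\in\mathcal G$, let $S_g$ be the sum of $\log(g/\ell_*)$ over the dataset. By Markov's inequality, each of the bounds
$$S_g\le\beta,\qquad \tfrac12S_g\le N\log\mathbb E_*^{\bar\pi}\sqrt{g/\ell_*}+\beta-1$$
fails with probability at most $e^{1-\beta}\le\delta/(2|\mathcal G|)$. Assume that both hold for every $g$. The first gives $\theta^*\in\widehat\Theta$.

Let $\theta\in\widehat\Theta$ and $g\ge\ell_\theta$. Then $S_g\ge-\beta$. From $\sqrt g\le\sqrt{\ell_\theta}+\sqrt{g-\ell_\theta}$ and Cauchy–Schwarz,
$$\mathbb E_*^{\bar\pi}\sqrt{g/\ell_*}\le1-\varepsilon_\theta^2+1/N .$$
The second bound now gives $-\beta/2\le-N\varepsilon_\theta^2+\beta$. □

## B. Missing Proofs in §4

### B.1. Proof of Lemma 4.1

Let $Q_h(x_h)(s)\in[0,H]$ be the reward collected in $x_h$ plus the expected remaining reward when $\pi$ continues from $x_h$ and $s_h=s$ in model $\theta$. For every $f\in L^1(\mathcal S)$,
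$$\langle Q_h(x_h),f\rangle=\int\sum_a\pi_h(a\,|\,x_h,o)\,\langle Q_{h+1}(x_h,o,a),\mathbb K_h^\theta(o,a)f\rangle\,\mathrm do .$$
Set $A_h=\mathbb E_*^\pi\langle Q_h(x_h),\mathbb U_h^\theta p_h^*\rangle$. Expanding $A_h$ by this identity and $A_{h+1}$ by (2.2) gives
$$A_{h+1}-A_h=\mathbb E_*^\pi\int\sum_a\pi_h(a\,|\,x_h,o)\,\langle Q_{h+1}(x_h,o,a),\mathbb D_h(o,a)b_h^*\rangle\,\mathrm do .$$
Hence $|A_{h+1}-A_h|\le H\mathcal R_h(\pi)$. At the two ends, $A_{H+1}=\mathcal J(\theta^*,\pi)$ and
$$|A_1-\mathcal J(\theta,\pi)|=|\langle Q_1,\mathbb U_1^\theta(p_1^*-p_1^\theta)\rangle|\le H\gamma e_1 .$$
Summing over $h$ proves the lemma. □

### B.2. Proof of Theorem 4.4

**Parameters.** Set
$$n=\Big\lfloor\frac{d-8}{10}\Big\rfloor,\quad B=\Big\lfloor\frac H{4L+2}\Big\rfloor,\quad\lambda=\frac2\gamma,\quad p=\frac8{\overline C},\quad q=\frac1{24B},\quad\zeta=\min\Big\{\frac12,\frac{nC_A}{800\,pq\lambda^2\sqrt N}\Big\}.$$
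The hypotheses imply
$$8\lambda L\le1,\qquad2^{-L}\le q\lambda^2,\qquad2^{1-L}\le p^2\lambda^2 .\tag{B.1}$$

On $\mathcal U=\{-1,0,1\}$, define the channel $Q_v(u)=(1-\lambda)/3+\lambda\mathbb 1\{u=v\}$. Let $Q_v^k$ be its $k$-fold product. The ratio of any two entries of $Q$ is at most $1+4\lambda$. So for $k\le L$, pointwise,
$$\max_vQ_v^k\le(1+8\lambda k)\min_vQ_v^k\le2\min_vQ_v^k .\tag{B.2}$$

**The models.** States and observations share an alphabet of $5n+4$ symbols:

- pairs $(i,v)\in[n]\times\mathcal U$;
- marked pairs $[l,z]$ with $l\in[n]$ and $z=\pm1$;
- the elements of $\mathcal U$;
- an absorbing dead state $\dagger$.

Unless specified otherwise, a state emits its own name. States that are unreachable at a given step move to $\dagger$. The actions are $0$ and $1$. The behavior policy plays $1$ with probability $1/C_A$, independently at each step.

An episode starts dead with probability $1/2$. Otherwise it passes through $B$ blocks of length $2L+1$. A survivor then stays in state $0$ and earns reward $1$ at each remaining step, of which there are at least $H/2$. All other rewards are zero.

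A model is indexed by signs $G=(G_{bil})\in\{\pm1\}^{B\times n\times n}$. Block $b$ has three stages.

1. *Entry ($L$ steps).* The block starts at $(i,1)$ with $i$ uniform. State $(i,v)$ emits $(i,u)$ with $u\sim Q_v$. Action $1$ keeps $v$. Action $0$ redraws $v$ as $-1,0,1$ with probabilities $p/2,\,1-p,\,p/2$.

2. *Middle (one step).* Let $(i,v)$ be the pair after the last entry action, and set $\chi_{lz}=q(1+\zeta G_{bil}vz)$. The middle state is $[l,z]$ with probability $\chi_{lz}/(4n)$, and it is $(i,v)$ with the remaining probability $1-q/2$. State $(i,v)$ emits its name with probability $1/(2-q)$, and emits $[l,z]$ with probability $(1-\chi_{lz})/(2n(2-q))$. The next state is a bit $w$. Under action $1$, $w$ indicates whether the middle state is marked. Under action $0$, $w\sim\mathrm{Ber}(q)$.

3. *Exit ($L$ steps).* State $w$ emits $u\sim Q_w$. Action $1$ keeps $w$, and action $0$ redraws $w\sim\mathrm{Ber}(6q)$. After the last exit action, the process dies if $w=1$ and continues otherwise.

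We use indicator features, whose dimensions are at most $10n+8\le d$.

**Undercompleteness.** If $\Pi$ is the averaging matrix on $\mathcal U$, the inverse of $Q$ is $\lambda^{-1}(I-(1-\lambda)\Pi)$. Its norm is at most $2/\lambda=\gamma$. At the middle step, an unmarked pair emits its name with probability at least $1/2$ and otherwise emits a marked name. Marked states emit their own names. This triangular matrix has an inverse of norm at most $3\le\gamma$.

**Posteriors.** Given $(i,v)$, the middle observation equals $[l,z]$ with probability
$$\frac{\chi_{lz}}{4n}+\frac{1-\chi_{lz}}{4n}=\frac1{4n}.$$
So the law of the history up to the middle action of block $b$ does not depend on the signs of block $b$. Also, observing $[l,z]$ does not change the posterior of $v$.

Let $m$ be the posterior mean of $v$ after the last entry action. Let $t$ be the posterior probability that $w=1$ just after the middle action. Then
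$$t=\begin{cases}q(1+\zeta G_{bil}mz)&\text{after observation }[l,z]\text{ and action }1,\\0&\text{after an unmarked observation and action }1,\\q&\text{after action }0.\end{cases}\tag{B.3}$$

By (B.2), the posterior of $w=1$ is at most $3q$ before the first redraw of the exit stage. After any redraw it lies in $[3q,12q]$. This has two consequences, valid for every policy.

- The conditional probability of dying in a block is at most $12q$. A process that starts alive therefore survives all blocks with probability at least $1/2$.
- Given the history through the middle action, the probability of dying in the block is at least $t$. Indeed, the posterior stopped just before the first redraw is a martingale, and a redraw replaces a value at most $3q$ by a death probability at least $3q$.

**Coverage.** Under every policy, the probability of being alive lies in $[1/4,1/2]$ at all times. So the dead state has ratio at most $3/2$, and conditioning on being alive costs a factor of at most $2$.

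Condition on being alive. The first entry state has the same law under all policies. After any entry action, $\bar\pi$ gives each $(i,v)$ probability at least $p/(4n)$, while any policy gives it at most $1/n$. The resulting ratio $4/p$ carries over to the middle state, which is obtained by a fixed kernel. In the exit stage, $\bar\pi$ gives $w=1$ probability at least $q/2$ and $w=0$ probability at least $1/2$, so the ratio is at most $24$. The overall ratio is at most $2\max\{4/p,24\}=\overline C$.

**From regret to sign recovery.** For a policy $\pi$, define
$$\widehat G_{bil}=\mathbb E\Big[m\big(\pi(1\,|\,x,[l,-1])-\pi(1\,|\,x,[l,+1])\big)\,\Big|\,\text{alive in block }b\text{ with index }i\Big],$$
where $x$ is the history before the middle observation. This number lies in $[-1,1]$. It depends only on $\pi$ and on the signs of earlier blocks.

Let $\delta_b$ be the probability of dying in block $b$, given that the block is entered alive. By (B.3),
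$$\delta_b\ge\frac q2-\frac{q\zeta}{4n^2}\sum_{i,l}G_{bil}\widehat G_{bil}\ \ge\ \delta^*:=\frac q2-\frac{q\zeta}4 .$$
Consider the policy that plays $0$ exactly at middle observations $[l,z]$ with $G_{bil}z=1$. It attains $\delta^*$ in every block, so it is optimal.

Telescoping the products, each partial product being at least $1/2$, gives
$$\mathrm{Regret}(\pi;\pi^*)\ge\frac H4\Big((1-\delta^*)^B-\prod_b(1-\delta_b)\Big)\ge\frac{Hq\zeta}{32n^2}\sum_{b,i,l}\big(1-G_{bil}\widehat G_{bil}\big).\tag{B.4}$$

**Information about one sign.** Let $G$ and $G'$ differ only at $(b,i,l)$. Under $\bar\pi$, the history through the middle action of block $b$ has the same law in both models. The posteriors $t$ and $t'$ differ only if the index is $i$, the middle observation is $[l,\pm1]$, and the middle action is $1$. Given that the process is alive, this event has probability $1/(2n^2C_A)$ and is independent of $m$. On it, $|t-t'|=2q\zeta|m|$ and $t'\in[q/2,3q/2]$.

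We first bound $m$. If the last entry redraw is followed by exactly $k$ actions $1$, there are $k$ observations of the redrawn $v$. Bayes' rule and (B.2) give $|m|\le(p/2)\cdot8\lambda k$. Using $\sum_{k\ge1}k^22^{1-k}=12$ and (B.1),
$$\mathbb E\,m^2\le\sum_{k\ge1}C_A^{-k}\,16p^2\lambda^2k^2+C_A^{-L}\le193\,p^2\lambda^2/C_A .$$

We next bound the divergence of the rest of the episode, conditioning on the exit actions. If the first redraw is the $k$-th exit action, only $k$ observations depend on the initial bit $w$. By $\mathrm{KL}\le\chi^2$ and (B.2), the divergence is at most $(t-t')^2(8\lambda k)^2$. If there is no redraw, revealing $w$ bounds it by $4(t-t')^2/q$. Averaging over the actions gives at most
$$(t-t')^2\big(768\lambda^2+4\cdot2^{-L}/q\big)\le772\,\lambda^2(t-t')^2 .$$

The divergence between the laws of one episode is therefore at most
$$\frac1{2n^2C_A}\cdot4q^2\zeta^2\cdot\frac{193p^2\lambda^2}{C_A}\cdot772\lambda^2\le3\cdot10^5\Big(\frac{pq\lambda^2\zeta}{nC_A}\Big)^2\le\frac1{2N}.$$
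By Pinsker's inequality, the two datasets are within total variation distance $1/2$.

**Conclusion.** We use Assouad's argument. Draw $G$ uniformly and apply (B.4) to $\widehat\pi$. For two models that differ only at $(b,i,l)$, the statistic $\widehat G_{bil}$ is the same function of $\widehat\pi$. Hence $\mathbb E[1-G_{bil}\widehat G_{bil}]\ge1/2$. The average regret is at least $HqB\zeta/64=H\zeta/1536$. Substituting $n\ge d/27$ and $B\ge H/(12L)$ proves the theorem. □

### B.3. Proof of Theorem 4.5

Fix $\theta\in\Theta$ and an integer $L\ge1$. Set
$$\rho=(1+\gamma^{-2})^{-1/2},\qquad\sigma=2\sqrt d\,\rho^L,\qquad T=\sqrt8\,C_A^{L/2}\varepsilon_\theta .$$
Splitting off the common part of the two laws of $x_h$ at each step gives
$$\|P_\theta^\pi-P_*^\pi\|_1\le\sum_hI_h,\qquad I_h=\int e_h\,\big(P_\theta^\pi(x_h)\wedge P_*^\pi(x_h)\big)\,\mathrm dx_h .\tag{B.5}$$

Call a policy $\pi'$ *near* if, along every episode, the product of its action probabilities is at most $C_A^L$ times that of $\bar\pi$. This factor also bounds the increase in squared Hellinger distance. Hence a near policy satisfies
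$$\|P_\theta^{\pi'}-P_*^{\pi'}\|_1\le T,\qquad\mathbb E_*^{\pi'}e_h\le2T .\tag{B.6}$$
The second bound follows by comparing the laws of $x_h$ and of $(x_h,o_h)$ in the two models.

If $h\le L$, the policy that follows $\pi$ before step $h$ and $\bar\pi$ afterwards is near. Thus $I_h\le2T$.

Now let $h>L$. Set $g=h-L$ and $y=(o_g,a_g,\dots,o_{h-1},a_{h-1})$.

**One near policy covers the window.** Let $\pi(y\,|\,x_g)$ be the product of the action probabilities of $\pi$ along $y$ after the prefix $x_g$. For $s$ with $\mu_g^\pi(s)>0$, define
$$\pi_s(y)=\mathbb E_*^\pi[\pi(y\,|\,x_g)\,|\,s_g=s]=\frac{\mathbb E_*^\pi[b_g^*(s)\,\pi(y\,|\,x_g)]}{\mu_g^\pi(s)} .$$
This is akin to the moment-matching policy of Efroni et al. (2022). Each $\pi_s$ is a mixture of policies on the window, and $\pi_s(y)\le C_A^L\prod_j\omega_j(a_j\,|\,o_j)$.

Since $b_g^*\in\mathcal V$, the functions $\pi_s$ span a space of dimension at most $d$. By Lemma D.1, some finite mixture $\widetilde\pi$ of them satisfies $\pi_s\le2d\,\widetilde\pi$ for all $s$. Let $\pi'$ follow $\widetilde\pi$ on the window and $\bar\pi$ elsewhere. It is near, because $\omega_j\le\bar\pi_j$ after every history.

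Write $\ell_*(y\,|\,s)$ for the likelihood of the observations in $y$, given its actions and $s_g=s$. Then
$$P_*^\pi(y)=\int\mu_g^\pi(s)\,\pi_s(y)\,\ell_*(y\,|\,s)\,\mathrm ds\le2d\,\overline C\,P_*^{\pi'}(y).\tag{B.7}$$

**Replacing the history by the window.** Let $\widetilde p_h^\theta(y)$ be the prediction of Lemma D.2. Set $f_\theta=\|p_h^\theta-\widetilde p_h^\theta\|_1\in[0,2]$ and $\widetilde e=\|\widetilde p_h^\theta-\widetilde p_h^*\|_1$. Then $|e_h-\widetilde e|\le f_\theta+f_*$, and $\widetilde e$ depends only on $y$.

The measure in (B.5) is dominated by both laws. So Lemma D.2 and (B.7) give
$$I_h\le2\sigma+\mathbb E_*^\pi\widetilde e\le2\sigma+2d\,\overline C\,\mathbb E_*^{\pi'}[e_h+f_\theta+f_*].$$
By (B.6) and Lemma D.2, the last three expectations are at most $2T$, $\sigma+T$ and $\sigma$. Hence $I_h\le6d\,\overline C(\sigma+T)$ for every $h$.

**Choosing the window.** Total rewards lie in $[0,H]$, so
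$$|\mathcal J(\theta^*,\pi)-\mathcal J(\theta,\pi)|\le\frac H2\sum_hI_h\le9H^2d^{3/2}\,\overline C\,\big(\rho^L+C_A^{L/2}\varepsilon_\theta\big).$$
We may assume that $z=(\beta/N)^{1/\kappa_+}<1$. Take $L=\lceil(2\gamma^2+1)\log(1/z)\rceil$. Since $\log(1/\rho)\ge1/(2\gamma^2+1)$, we have $\rho^L\le z$. On the event of Lemma 3.1, every $\theta\in\widehat\Theta$ has $C_A^{L/2}\varepsilon_\theta\le\sqrt{3C_A/2}\,z$. The theorem follows from (3.1). □

### B.4. Proof of Theorem 4.6

Let $\rho_0=\sqrt{1-\gamma^{-2}}$. Let $k$ be the least positive even integer with $(C_A/\rho_0)^k\ge2N$, so that $k\le\log_2(8N)$. The models are indexed by $\theta=\pm1$ and have horizon $H=k+2$.

**Common dynamics.** The process carries a hidden sign $v$ and a counter $m\in\{-k,\dots,k\}$, which is clipped on unreachable states. A *signal* is a fresh sign $u$ with mean $v/\gamma$. At every step but the last, the observation is $(m,u)$.

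The initial pair is $(1,0)$. The first action chooses the value of $v$ and leaves $m=0$. Then come $k$ lock steps. At lock step $j$, there are two moves.

- *Advance* keeps $v$ and adds the observed signal to $m$.
- *Reset* draws $v$ uniformly and sets $m$ to the sum of $j$ independent signals for the new $v$.

After the last lock move, set $y=\theta v$ if $m=0$, and let $y$ be a uniform sign otherwise. The final pair is $(y,0)$. It is observed exactly, and the reward is $\mathbb 1\{y=1\}$.

The behavior policy chooses the first sign uniformly. At each lock step, it advances with probability $1/C_A$ and resets otherwise.

**Case (a).** The state is $(v,m,u)$. There are two actions, which choose the sign at the first step and mean advance or reset afterwards. Let $\psi_{v,m}$ be the law of the state given $(v,m)$, and let $\phi$ and $\varphi$ be indicators. The map
$$\delta_{(m,u)}\mapsto\sum_v\frac{1+\gamma uv}2\,\psi_{v,m}$$
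has norm $\gamma$ and inverts the emission on $\mathcal V$. At the last step, there is an inverse of norm one.

**Case (b).** The state is $(v,m)$, all features are indicators, and the same formula gives the inverse. The actions are $-1,0,1$. At the first step, action $\pm1$ chooses that sign, and action $0$ acts as $+1$. At a lock step, action $0$ resets, and action $\pm1$ keeps $v$ and adds $\pm1$ to $m$. Advancing thus means playing $u$. Each lock step also pays reward $1$ unless the action is $-u$. We take $\omega_h=\bar\pi_h$.

**Values.** Suppose a reset has occurred and every later move is an advance. Given the history and $m$, the posterior odds of $v=1$ are $((\gamma+1)/(\gamma-1))^m$. At $m=0$ the posterior is uniform. So $y$ is uniform given the history, in both models.

If every move is an advance, the final counter is zero with probability
$$P_k=\binom k{k/2}2^{-k}\rho_0^k\in\big[\rho_0^k/\sqrt{2k},\ \rho_0^k\big].$$
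In case (b), playing $-u$ loses a unit of reward, which the final step cannot more than recover. Let $J_0=1/2$ in case (a) and $J_0=k+1/2$ in case (b). Then
$$\mathcal J(\theta,\pi)\le J_0+\frac\theta2Z(\pi),\qquad Z(\pi)=\mathbb E^\pi\big[v\,\mathbb 1\{\text{all moves advance and }m=0\}\big],$$
where $(v,m)$ is the pair after the last lock move. The quantity $Z(\pi)$ does not depend on $\theta$, and $|Z(\pi)|\le P_k$. Choosing $v=\theta$ and always advancing attains $J_0+P_k/2$, so this policy is optimal. Let it copy $\bar\pi$ at the last step.

**Coverage.** Condition (ii) of Assumption 4.2 is immediate. At the first lock step, $\bar\pi$ has $v=\theta$ with probability $1/2$. At each later lock step, its previous move was a reset to $v=\theta$ with probability at least $1/4$. On that event, the state has the same law as under $\pi^*$. At the final step, each value of $y$ has behavior probability at least $1/4$. Hence $\overline C=4$.

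**Testing.** The two episode laws differ only when all moves advance and $m=0$. The datasets are therefore within total variation distance $NC_A^{-k}P_k\le1/2$. The regret averaged over $\theta$ is at least $P_k/4$.

Finally, $\log(1/\rho_0)\le1/(2\gamma^2-2)$. The minimality of $k$ then gives $\rho_0^{k-2}\ge(2N)^{-1/\kappa_-}$. Since $\rho_0^2\ge1/2$, we obtain
$$\frac{P_k}4\ge\frac{(2N)^{-1/\kappa_-}}{8\sqrt{2k}} .\qquad\square$$

## C. Proofs for Lemmas in §5

### C.1. Proof of Lemma 5.1

For $h=1$, let $\pi^1$ follow $\pi$ at the first step and $\bar\pi$ afterwards.

For $h\ge2$, let $\Sigma_j=\{\sigma\in\Delta(\mathcal A):\sigma\le C_A\omega_j\}$. This polytope contains every action distribution used by $\pi_j$. Define seminorms on $\mathcal V$ and $\mathcal V^{\mathcal A}$ by
$$F(f)=\int\max_{\sigma\in\Sigma_h}\sum_a\sigma(a)\,\|\mathbb D_h(o,a)f\|_1\,\mathrm do,\qquad\Phi\big((f_a)_a\big)=\max_{\sigma\in\Sigma_{h-1}}\sum_a\sigma(a)F(f_a).$$

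Let $t(s)=(\mathcal T_{h-1}^*(\cdot\,|\,s,a))_a$ and $\mu=\mu_{h-1}^{\bar\pi}$. The belief $b_h^*$ is the conditional mean of $\mathcal T_{h-1}^*(\cdot\,|\,s_{h-1},a_{h-1})$ given $x_h$. Jensen's inequality and state coverage give
$$\mathcal R_h(\pi)\le\mathbb E_*^\pi F(b_h^*)\le\mathbb E_*^\pi\Phi(t(s_{h-1}))\le\overline C\int\Phi\big(\mu(s)t(s)\big)\,\mathrm ds .$$

Since $\mu\in\mathcal V$, each coordinate of $s\mapsto\mu(s)t(s)$ lies in $\mathcal W$. By Assumption 2.3,
$$\mu(s)t(s)=\int\xi_{h-1}^*(s,o)\,P_*^{\bar\pi}(o_{h-1}=o)\,\mathbb E_*^{\bar\pi}[t(s_{h-1})\,|\,o_{h-1}=o]\,\mathrm do .$$
Apply $\Phi$, use the triangle inequality, and integrate over $s$. With one more application of Jensen's inequality, this gives
$$\int\Phi(\mu t)\,\mathrm ds\le\gamma\,\mathbb E_*^{\bar\pi}\Phi\big(\mathbb E_*^{\bar\pi}[t(s_{h-1})\,|\,o_{h-1}]\big)\le\gamma\,\mathbb E_*^{\bar\pi}\Phi\big(\mathbb E_*^{\bar\pi}[t(s_{h-1})\,|\,\tau_{h-1}]\big).$$
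The last conditional mean is the tuple of beliefs $(b_h^*(\tau_{h-1},a))_a$.

Let $\pi^h$ play a maximizer in $\Phi$ at step $h-1$, play a maximizer in $F(b_h^*)$ at step $h$, and follow $\bar\pi$ elsewhere. The maximizers can be chosen measurably among finitely many vertices. The last expectation above then equals $\mathcal R_h(\pi^h)$. Each modified step changes action probabilities by a factor of at most $C_A$. □

### C.2. Proof of Lemma 5.2

By (2.2) and Assumption 2.2, with step-$(h+1)$ quantities evaluated at $(x_h,o,a)$,
$$\mathbb D_h(o,a)b_h^*=p_h^*(o)\,\mathbb U_{h+1}^\theta(p_{h+1}^*-p_{h+1}^\theta)+\big(p_h^*(o)-p_h^\theta(o)\big)b_{h+1}^\theta+\mathbb K_h^\theta(o,a)\,\mathbb U_h^\theta(p_h^\theta-p_h^*).$$
Take $L^1$ norms, average over $a\sim\pi'_h(\cdot\,|\,x_h,o)$, and integrate over $o$.

The first term contributes at most $\gamma\,\mathbb E_*^{\pi'}[e_{h+1}\,|\,x_h]$, and the second contributes $e_h$. Since $\|\mathbb K_h^\theta(o,a)f\|_1\le(\mathbb O_h^\theta|f|)(o)$, the third contributes at most $\gamma e_h$. The lemma follows because $\gamma\ge1$. □

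### C.3. Proof of Lemma 5.3

All expectations are under $P_*^{\bar\pi}$. We use the Hellinger process (Jacod & Shiryaev, 2003). Define
$$\iota_h=1-\int\sqrt{p_h^\theta p_h^*},\qquad Z=\sum_h\iota_h,\qquad M=\prod_h\sqrt{p_h^\theta(o_h)/p_h^*(o_h)} .$$
Then $e_h^2\le8\iota_h$, $\mathbb EM=1-\varepsilon_\theta^2$ and $\mathbb EM^2\le1$. In particular, $\mathbb E(1-M)^2\le2\varepsilon_\theta^2$.

Since $(1-\iota)e^\iota\le1$, successive conditioning gives $\mathbb E[Me^Z]\le1$. Hence $\mathbb E[MZ]\le\mathbb E[M(e^Z-1)]\le\varepsilon_\theta^2$. From $1\le2M+(1-M)^2$, we obtain
$$\mathbb E[Z\wedge1]\le2\,\mathbb E[MZ]+\mathbb E(1-M)^2\le4\varepsilon_\theta^2 .$$

On the event $\{Z\le1\}$, Cauchy–Schwarz gives
$$\sum_h\mathbb E\big[w_he_h\mathbb 1\{Z\le1\}\big]\le\Big(\sum_h\mathbb Ew_h^2\Big)^{1/2}\big(8\,\mathbb E[Z\wedge1]\big)^{1/2}\le\sqrt{32}\,y .$$
The complementary event contributes at most $2HW\,\mathbb P(Z>1)\le8y^2$. □

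## D. Auxiliary Lemmas

### D.1. Spanners

The following is the barycentric spanner argument of Awerbuch & Kleinberg (2008).

**Lemma D.1.** *Let $\mathcal X$ be a bounded set of nonnegative functions whose span has dimension $k$, where $1\le k\le d$. There is an average $\nu$ of $k$ elements of $\mathcal X$ such that $f\le2d\,\nu$ for all $f\in\mathcal X$.*

*Proof.* Choose $f_1,\dots,f_k\in\mathcal X$ whose determinant is at least half the supremum in absolute value. By Cramer's rule, every $f\in\mathcal X$ equals $\sum_ic_if_i$ with $|c_i|\le2$. Take $\nu=k^{-1}\sum_if_i$. □

### D.2. Filter Stability

Theorem 4.5 needs a version of the belief contraction of Golowich et al. (2022) that assumes invertibility only on $\mathcal V$ and has an explicit rate. We prove it here to keep the paper self-contained.

Let $\nu$ be given by Lemma D.1 for the set of probability densities in $\mathcal V$. For $g=h-L\ge1$, let $\widetilde p_h^\theta$ be the prediction obtained by running (2.2) from $b_g=\nu$.

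**Lemma D.2.** *Under Assumptions 2.1 and 2.2, for every $\theta\in\Theta$, every policy $\pi$ and all $h>L\ge1$,*
$$\mathbb E_\theta^\pi\|p_h^\theta-\widetilde p_h^\theta\|_1\le2\sqrt d\,\rho^L,\qquad\rho=(1+\gamma^{-2})^{-1/2}.$$

*Proof.* **The potential.** For a bounded random variable $R\ge0$, let
$$\Lambda(R)=\int_0^\infty\Gamma\big(\mathbb P(R>t)\big)\,\mathrm dt,\qquad\Gamma(p)=\sqrt{p(1-p)} .$$
We write $\Lambda(R\,|\,\cdot)$ for the same functional under a conditional law. The layer-cake formula and $2p(1-p)\le\Gamma(p)$ give $\mathbb E|R-\mathbb ER|\le\Lambda(R)$.

The functional $\Lambda$ is a signed Choquet integral, and it is subadditive (Wang et al., 2020). We need the integral form: if $R=\int R_t\,\mathrm dt$ with $R_t\ge0$, then $\Lambda(R)\le\int\Lambda(R_t)\,\mathrm dt$.

To see this, enlarge the probability space so that $R$ is a nonincreasing function of a uniform variable $U$, and let $Y=\Gamma'(U)$. Since $\Gamma'$ is decreasing, $\mathbb E[Y\mathbb 1_A]\le\Gamma(\mathbb P(A))$ for every event $A$, with equality for $A=\{R>t\}$. Hence $\Lambda(R)=\mathbb E[YR]=\int\mathbb E[YR_t]\,\mathrm dt\le\int\Lambda(R_t)\,\mathrm dt$.

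**One binary step.** Let $X\sim\mathrm{Ber}(p)$. Let $s$ have density $u\in\mathcal V$ given $X=1$ and density $v\in\mathcal V$ given $X=0$. Let $o$ be emitted from $s$, and set $q(s)=\mathbb E[X\,|\,s]$. We claim that
$$\mathbb E\,\Lambda(q(s)\,|\,o)\le\rho\,\Gamma(p).\tag{D.1}$$

Set $u_o=u\,\mathcal E(o\,|\,\cdot)$ and $v_o=v\,\mathcal E(o\,|\,\cdot)$. Let $A_o$, $B_o$ and $m_o$ be the integrals of $u_o$, $v_o$ and $u_o\wedge v_o$. For independent draws $s,s'$ from the posterior given $o$, Cauchy–Schwarz gives $\Lambda(q\,|\,o)^2\le\mathbb E[(q(s)-q(s'))_+\,|\,o]$. By Bayes' rule,
$$P(o)^2\Lambda(q\,|\,o)^2\le p(1-p)\iint\big(u_o(s)v_o(s')-v_o(s)u_o(s')\big)_+\,\mathrm ds\,\mathrm ds'\le p(1-p)(A_oB_o-m_o^2).$$
The last step holds because both products are at least $(u_o\wedge v_o)(s)\,(u_o\wedge v_o)(s')$.

Let $\vartheta=\|u-v\|_1/2$. Then $\int m_o\,\mathrm do=1-\vartheta$, and Assumption 2.2 gives $\frac12\int|A_o-B_o|\,\mathrm do\ge\vartheta/\gamma$. The vector
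$$\Big(\sqrt{A_oB_o-m_o^2},\ \ |A_o-B_o|/2,\ \ m_o\Big)$$
has Euclidean norm $(A_o+B_o)/2$, so its integral has norm at most one. Therefore
$$\Big(\int\sqrt{A_oB_o-m_o^2}\,\mathrm do\Big)^2\le1-\frac{\vartheta^2}{\gamma^2}-(1-\vartheta)^2\le1-\frac1{1+\gamma^2}=\rho^2 .$$
This proves (D.1).

**Iteration.** Condition on $x_g$, and let $r=b_g^\theta/\nu\in[0,2d]$. Work under the reference law in which $s_g\sim\nu$ and $\pi$ continues from $x_g$. Let $\mathcal F_j$ be generated by $(o_g,a_g,\dots,o_j)$. Set
$$R_j=\mathbb E[r(s_g)\,|\,s_j,\mathcal F_j],\qquad\Lambda_j=\Lambda(R_j\,|\,\mathcal F_j).$$
Since $\mathbb E\,r(s_g)=1$, Cauchy–Schwarz gives $\mathbb E\Lambda_g\le\sqrt{2d}$.

Given $\mathcal F_j$ and $a_j$, the Markov property yields
$$R_{j+1}=\int_0^\infty\mathbb E\big[\mathbb 1\{R_j>t\}\,\big|\,s_{j+1}\big]\,\mathrm dt .$$
The laws of $s_{j+1}$ given either value of the indicator are mixtures of transitions, so they lie in $\mathcal V$. Subadditivity and (D.1) give $\mathbb E[\Lambda_{j+1}\,|\,\mathcal F_j,a_j]\le\rho\Lambda_j$. Hence
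$$\mathbb E\Lambda_{h-1}\le\sqrt{2d}\,\rho^{L-1}\le2\sqrt d\,\rho^L .$$

On $\mathcal F_j$, the law started from $b_g^\theta$ has density $\mathbb E[R_j\,|\,\mathcal F_j]$ with respect to the reference law. Its posterior for $s_j$ has density $R_j/\mathbb E[R_j\,|\,\mathcal F_j]$ with respect to the reference posterior. So, under the law started from $b_g^\theta$, the expected $L^1$ distance between the two posteriors is
$$\mathbb E\big|R_j-\mathbb E[R_j\,|\,\mathcal F_j]\big|\le\mathbb E\Lambda_j .$$
Take $j=h-1$. The final transition and emission do not increase $L^1$ distance, and averaging over $x_g$ completes the proof. □
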